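\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist{nolistsep}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}
\newcommand{\Send}{\mathrm{Send}}

\title{Online Manipulation of Stable Matchings\\ using Short Blacklists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{G14} has shown that $n$ women who know the preferences of $n$ men can force any perfect matching that is acceptable to the men as the unique stable matching, using blacklists of combined size at most $n-1$. His construction takes $O(n^3)$ time. He remarks that, outside a special case, it appears to have no \emph{online} counterpart, in which the women see only the proposals made so far.

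We show that it has one in general. If the women jointly observe the proposals and choose which man proposes next, then a single rule attains all of his bounds \emph{without knowing the men's preferences}, in constant amortized time per proposal. If an adversary orders the proposals, then for $n\ge3$ the best combined blacklist size that a deterministic strategy can guarantee is \emph{exactly} $2n-4$. If all free men propose at once, it lies between $2n-26$ and $2n-4$. The first result extends to partial matchings and to women with quotas. Finally, for known preferences, we determine the minimal blacklists of every instance, even in many-to-many markets, provided that the men's choice functions are substitutable and size monotone. Without size monotonicity, a quadratic combined size may be required.
\end{abstract}

\noindent\textbf{Keywords}: Matching; Stability; Deferred Acceptance; Online Manipulation; Blacklist

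\section{Introduction}

In the algorithm of \citet{GS62}, a set $M$ of men propose to a set $W$ of women, and each woman holds on to her best acceptable offer until a better one arrives. The outcome is the stable matching that is best for the men. The women can change this outcome by reordering their preference lists, and by \emph{blacklisting} men, i.e.\ declaring them unacceptable. \citet{GSo85} have shown that by truncating their lists, the women can obtain the stable matching that is best for them. With $n$ participants on each side, this may take $n(n-1)$ blacklist entries.

Answering a question of \citet{GI89}, \citet[Theorem~4]{G14} has shown that far fewer entries suffice. Let $\mu$ be a perfect matching that is \emph{$M$-rational}, i.e.\ that gives every man a woman from his list. Then the women can make $\mu$ the unique stable matching using pairwise disjoint blacklists, of which $n_b\le n/2$ are nonempty, and whose combined size is at most $n-n_b$. He has also shown that these bounds are tight.

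These lists are computed, in $O(n^3)$ time, from the preferences of all the men, which is a great deal for the women to know. Lists that are fixed in advance without this knowledge need quadratically many blacklist entries (Example~\ref{ex:fixed}). It is therefore natural to ask what the women can do \emph{online}, answering each proposal on the basis of the run so far. \citeauthor{G14} gives an online strategy for the special case in which the men's top choices are distinct, assuming that the women control the order in which participants act. Of such a strategy he writes that ``this does not seem to be possible in the general case'' \citep[footnote~5]{G14}.

In Section~\ref{sec:online} we show that it is possible, with no loss in any of the bounds. We then remove the women's control over the order as well, and find exactly what this costs.

\begin{thm}[Summary of Theorems~\ref{thm:main}, \ref{thm:any} and~\ref{thm:tight}]\label{thm:intro}
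Consider a one-to-one market with $n\ge3$ women and $n$ men. The women are given a perfect matching $\mu$ and know only that it is $M$-rational. They see all proposals as these are made, and must answer them immediately. The least worst-case combined blacklist size with which a deterministic strategy can force $\mu$ as the unique stable matching is
\begin{enumerate}
\item exactly $n-1$, if the women choose which man proposes next;
\item exactly $2n-4$, if an adversary chooses which man proposes next;
\item between $2n-26$ and $2n-4$, if in each step all free men propose.
\end{enumerate}
In the first case, the blacklists can also be kept pairwise disjoint, with at most half of them nonempty. All upper bounds are attained in $O(n^2)$ worst-case time.
\end{thm}

Thus, in an interactive implementation with public proposals, keeping the men's preferences secret at most doubles the worst-case combined blacklist size. If the men's lists are complete, then every perfect matching is $M$-rational, and the women need no prior information at all. When the women choose the order, our result extends to partial matchings and to women with quotas, such as schools (Theorem~\ref{thm:partial}).

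Our online strategies are measured by their worst case, and we do not claim that they are optimal on each instance. In Section~\ref{sec:known} we show that women who do know the men's preferences can be optimal on each instance. We describe all minimal families of blacklists, and do so for many-to-many markets in which the men have substitutable, size-monotone choice functions (Theorem~\ref{thm:known}). If the target matching fills all quotas, then the combined size is smaller than the number of matched pairs. This fails without size monotonicity (Proposition~\ref{prop:lad}). All proofs are in the appendix.

\section{Additional Related Work}

After \citet{G14}, the closest work is that of \citet{KM09,KM10}. For one-to-one markets with known preferences, they show that a matching can be made the outcome of the Gale-Shapley algorithm with no blacklists precisely when every vertex of a certain \emph{suitor graph} is reachable from its root. They construct the women's lists from a spanning tree in $O(n^2)$ time. The digraph and the spanning-tree construction of Section~\ref{sec:known} are adapted from theirs, and the one-to-one case of Theorem~\ref{thm:known} is a short step from their characterization. That section adds the accounting of blacklists and the treatment of choice functions. The characterization has since been applied by \citet{SDT} to coalitions that may only permute their lists, and by \citet{B26} to agents who lower their own standing in the lists of others.

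\citet{BBHN21} study the least number of changes that make a given matching uniquely stable in a given one-to-one market. When a change deletes an acceptable pair, and all preference orders are fixed, they solve the problem using a minimum-weight arborescence. In our problem the women may also reorder their lists at no cost. Optimal manipulation by a single woman is studied by \citet{TST01}, and the completion of partially specified preferences by \citet{BCK22}. None of these results concerns online strategies.

Two further ideas that we use come from elsewhere. Letting a woman hold a passing man until her intended partner arrives is the device by which \citet{G14} merges rejection cycles. Declining any request that would close a cycle of waiting parties is a standard way to avoid deadlock \citep[see][]{CES71}.

\section{Model and Preliminaries}

We give one model for the whole paper. Sections~\ref{sec:perfect} and~\ref{sec:any} use only its familiar one-to-one case.

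\begin{defn}[Market]
Let $W$ and $M$ be disjoint finite nonempty sets. Each woman $w$ has a \emph{quota} $q_w\ge1$. Her \emph{preference list} is a totally ordered subset of $M$, and the remaining men form her \emph{blacklist} $B_w$. The \emph{combined size} of the blacklists is $\sum_w|B_w|$.

Each man $m$ has a \emph{choice function}, which selects $C_m(A)\subseteq A$ from every $A\subseteq W$. We always assume that it is
\begin{enumerate}
\item \emph{substitutable}: $C_m(A)\cap A'\subseteq C_m(A')$ whenever $A'\subseteq A$; and
\item \emph{consistent}: $C_m(A')=C_m(A)$ whenever $C_m(A)\subseteq A'\subseteq A$.
\end{enumerate}
It is \emph{size monotone} if $|C_m(A')|\le|C_m(A)|$ whenever $A'\subseteq A$.
\end{defn}

Substitutability and size monotonicity together imply consistency. A man with a preference list chooses the first member of $A$ on his list, if there is one, and this choice function has all three properties. His list is \emph{complete} if it contains all of $W$. A market is \emph{one-to-one} if all men have preference lists and all quotas are~$1$.

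\begin{defn}[Matching; Stability]
A \emph{matching} is a set $\mu\subseteq M\times W$ with $|\mu(w)|\le q_w$ for all $w$, where $\mu(p)$ is the set of those paired with $p$. It is \emph{perfect} if every participant is in exactly one pair, and \emph{$M$-rational} if $C_m(\mu(m))=\mu(m)$ for all $m$. A pair $(m,w)\notin\mu$ \emph{blocks} $\mu$ if $w\in C_m(\mu(m)\cup\{w\})$, $m\notin B_w$, and either $|\mu(w)|<q_w$ or $w$ prefers $m$ to a member of $\mu(w)$. A matching is \emph{stable} if it is $M$-rational, pairs no woman with a man she blacklists, and is blocked by no pair.
\end{defn}

\begin{defn}[The Gale-Shapley Algorithm; Schedules]
Let $A_m$ be the set of women who have not yet rejected $m$. A proposal of $m$ to $w$ is \emph{due} if $w\in C_m(A_m)$ and it has not been made before. A man with a due proposal is \emph{free}. In each step, some nonempty set of due proposals is made. A woman's \emph{suitors} in this step are the men she holds and those now proposing to her. She holds the best $q_w$ suitors whom she does not blacklist, or all of these if there are fewer, and rejects the others. The run ends when no proposal is due, and its \emph{outcome} is the set of held pairs.

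The choice of which due proposals are made is the \emph{schedule}. It is \emph{sequential} if each step has one proposal, as in \citet{DF81}, and \emph{nightly} if each step has all due proposals, as in \citet{GS62}.
\end{defn}

The following facts are classical \citep[see][]{GS62,DF81,R84}. We prove them in the appendix in the form that we need.

\begin{thm}\label{thm:classical}
All schedules have the same outcome $\nu$. It is stable, and no pair of any stable matching is ever rejected. If every woman $w$ ranks the members of $\nu(w)$ above all other men, then $\nu$ is the only stable matching.
\end{thm}

\begin{defn}[Online Strategy]
A \emph{play} is like a run, except that the women have no lists. In each step, each woman $w$ chooses at most $q_w$ of her suitors to hold and rejects the others. A rejection by a woman who ends the step below her quota is a \emph{refusal}. A woman may not refuse a man whom she held before the step.

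An \emph{online strategy} is a deterministic rule that makes these choices as a function of all proposals made so far, including those of the current step. When the men have preference lists, a \emph{scheduling strategy} is an online strategy that is also told which men are free, and selects one of them to propose in each step. It does not know to whom he will propose.
\end{defn}

The number of refusals is exactly the combined blacklist size needed to explain a play.

\begin{lemma}[Induced Profile]\label{lem:induced}
Every play is a run of the Gale-Shapley algorithm for a profile of women's lists, the \emph{induced profile}, in which each woman blacklists exactly the men she refused. Under this profile, the outcome of the play is the only stable matching. In every profile for which the play is a run, each woman blacklists at least the men she refused.
\end{lemma}

From now on $\mu$ denotes the women's target, and \emph{partner} always means partner in $\mu$.

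\section{Online Blacklists}\label{sec:online}

\subsection{Perfect Matchings}\label{sec:perfect}

Here and in Section~\ref{sec:any}, the market is one-to-one, $|W|=|M|=n$, and $\mu$ is perfect. We number the participants so that the partner of $m_i$ is $w_i$.

\begin{ex}[Lists fixed in advance]\label{ex:fixed}
Suppose that one profile of women's lists yields $\mu$ against all complete lists of the men. In particular, no woman blacklists her partner. For $i\ne j$, let $m_i$ rank $w_j$ first, let $m_j$ rank $w_i$ first, and let all other men rank their partners first. Unless $w_j$ blacklists $m_i$ or $w_i$ blacklists $m_j$, nobody is rejected and the outcome is not $\mu$. The combined blacklist size is therefore at least $\binom n2$.
\end{ex}

Our main result is that watching the run is enough to recover all the guarantees of \citet[Theorem~4]{G14}.

\begin{thm}[Online Manipulation]\label{thm:main}
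There is a scheduling strategy, depending only on $\mu$, such that for every profile of men's lists for which $\mu$ is $M$-rational, the play ends with $\mu$ and the induced profile satisfies the following.
\begin{enumerate}
\item $\mu$ is the only stable matching.
\item No man is blacklisted by two women.
\item The number $n_b$ of nonempty blacklists is at most $\lfloor n/2\rfloor$.
\item Their combined size is at most $n-n_b$, and in particular at most $n-1$.
\end{enumerate}
The strategy uses constant amortized time per proposal, and the induced profile is computed in $O(n^2)$ worst-case time.
\end{thm}

These bounds cannot be lowered even for women who know the men's lists. Indeed, for all positive $l_1,\ldots,l_b$ with $\sum_i l_i\le n-b$, \citet[Theorem~5]{G14} gives complete lists for the men against which forcing $\mu$ requires $b$ distinct women to have blacklists of sizes at least $l_1,\ldots,l_b$. The time bound is optimal when the lists are written out, since they have $\Theta(n^2)$ entries.

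\subsubsection{Proof Outline of Theorem~\ref{thm:main}}

Draw an arc $i\to j$ whenever $w_j$ holds $m_i$ and $i\ne j$. We think of $m_i$ as waiting for $m_j$ to arrive and release him. A cycle of arcs is a deadlock, and the women refuse a proposal only if holding it would close a cycle. The arcs then always form disjoint paths. The last man of each path is free, so the play cannot stop before everyone has reached his partner.

Only the first woman of a path ever refuses, and she refuses only its current last man. Women who control the schedule can keep calling on the last man of one path until that path disappears. This is a depth-first search of the men's hidden preferences. The first woman of the path stays the same throughout, so she alone blacklists anyone, and every man involved reaches his partner before the next search begins.

\subsection{Arbitrary Schedules}\label{sec:any}

An adversarial schedule can also extend a path at its beginning, and so change its first woman. Even so, the ends of a path change only when two paths are joined or a man reaches his partner. Counting these events gives $2n-3$ refusals, and one deliberate refusal lowers this to $2n-4$.

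\begin{thm}[Manipulation under Any Schedule]\label{thm:any}
Let $n\ge3$. There is an online strategy, depending only on $\mu$, such that for every schedule and every profile of men's lists for which $\mu$ is $M$-rational, the play ends with $\mu$ after at most $2n-4$ refusals. The induced profile thus makes $\mu$ the only stable matching, with combined blacklist size at most $2n-4$. The time bounds of Theorem~\ref{thm:main} hold here as well.
\end{thm}

\begin{thm}[Tightness of Theorem~\ref{thm:any}]\label{thm:tight}\leavevmode
\begin{enumerate}
\item An online strategy that yields $\mu$ for all complete lists of the men and all sequential schedules makes at least $2n-4$ refusals in some such play.
\item An online strategy that yields $\mu$ for all complete lists of the men under the nightly schedule makes at least $2n-26$ refusals in some such play.
\end{enumerate}
\end{thm}

\begin{remark}
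Pairwise disjoint blacklists have combined size at most $n$. Hence, for large $n$, disjointness cannot be guaranteed in either setting of Theorem~\ref{thm:tight}. We have not determined the exact additive term for the nightly schedule.
\end{remark}

\subsection{Partial Matchings and Quotas}

\begin{defn}\label{def:covet}
Let $\mu$ be an $M$-rational matching in any market. Let $F=\{w\in W: |\mu(w)|=q_w\}$ be the set of women whose quotas it fills, and let $N=\sum_{w\in F}q_w$. A man $m$ \emph{covets} $w$ if $w\notin\mu(m)$ and $w\in C_m(\mu(m)\cup\{w\})$. We write $S(w)$ for the set of men who covet $w$.
\end{defn}

For $\mu$ to be stable, every $w\notin F$ must blacklist all of $S(w)$. The next theorem attains this minimum online. For the women of $F$, in one-to-one markets, it gives the bounds that \citet[Theorem~6]{G14} obtains from known preferences.

\begin{thm}[Online Manipulation with Quotas]\label{thm:partial}
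Let $W$, $M$ and the quotas be arbitrary, let the men have preference lists, and let $\mu$ be a matching. There is a scheduling strategy, depending only on $\mu$ and the quotas, such that whenever $\mu$ is $M$-rational, the play ends with $\mu$ and the induced profile satisfies the following. Here $n_h$ is the sum of the quotas of the women of $F$ who are coveted by some man with no partner in $F$.
\begin{enumerate}
\item $\mu$ is the only stable matching.
\item $B_w=S(w)$ for every $w\notin F$.
\item The blacklists of $F$ are pairwise disjoint, and contain only men with partners in $F$.
\item If $n_b$ of these are nonempty, then their combined size is at most $N-n_h-n_b$. In particular, $n_b\le\lfloor(N-n_h)/2\rfloor$.
\end{enumerate}
The induced profile is computed in $O(|W|\cdot|M|)$ worst-case time.
\end{thm}

\section{Known Preferences}\label{sec:known}

We now let the men have arbitrary substitutable, size-monotone choice functions, which are known to the women. Fix an $M$-rational matching $\mu$, and let $F$, $N$ and $S(w)$ be as in Definition~\ref{def:covet}. If $m$ covets $w$, then by size monotonicity $C_m(\mu(m)\cup\{w\})$ omits at most one member of $\mu(m)$. Let $d(m,w)$ be this woman, or a new symbol $*$ if no one is omitted.

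\begin{defn}[Source Components; Root Sets]
Consider the digraph on $W\cup\{*\}$ with an arc $d(m,w)\to w$ for every $w\in F$ and $m\in S(w)$, and an arc $*\to w$ for every $w\notin F$. A \emph{source component} is a strongly connected component, other than $\{*\}$, that no arc enters. It is necessarily contained in $F$. A \emph{root set} consists of $W\setminus F$ together with one woman from each source component.
\end{defn}

\begin{thm}[Minimal Blacklists for Every Instance]\label{thm:known}
Let the men's choice functions be substitutable and size monotone, and let $\mu$ be $M$-rational.
\begin{enumerate}
\item For every root set $R$, there is a profile of women's lists under which $\mu$ is the only stable matching, with $B_w=S(w)$ for $w\in R$ and $B_w=\emptyset$ for $w\notin R$.
\item For every profile of women's lists under which the Gale-Shapley algorithm yields $\mu$, there is a root set $R$ with $B_w\supseteq S(w)$ for all $w\in R$.
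\end{enumerate}
\end{thm}

\begin{cor}[Exact Combined Blacklist Size]\label{cor:known}
Under the conditions of Theorem~\ref{thm:known}, the least combined blacklist size that makes $\mu$ the only stable matching is
\[
\sum_{w\notin F}|S(w)|\;+\;\sum_{K}\,\min_{w\in K}|S(w)|,
\]
where $K$ ranges over the source components. It is attained by a profile in which $n_b\le\lfloor|F|/2\rfloor$ women of $F$ have nonempty blacklists, these have combined size at most $N-n_b$, and each man $m$ is on at most $|\mu(m)|$ of them. This profile can be found using one choice-function evaluation per pair, to obtain $S$ and $d$, and $O(|W|\cdot|M|)$ further time.
\end{cor}

For perfect matchings in one-to-one markets, a single profile therefore has all four properties of \citet[Theorem~4]{G14}, is optimal for the given instance, and is found in $O(n^2)$ time. Size monotonicity cannot be dropped from the linear bound.

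\begin{prop}[Failure without Size Monotonicity]\label{prop:lad}
For every $k\ge1$, there are a market with $k$ men, whose choice functions are substitutable and consistent, and $2k$ women of quota~$1$, and an $M$-rational matching $\mu$ that matches every woman, such that every profile under which the Gale-Shapley algorithm yields $\mu$ has combined blacklist size at least $\binom k2$.
\end{prop}

\appendix
\section{Proofs}

Throughout, we use the fact that the number of men held by a woman never decreases, in a run or in a play.

\subsection{Proofs of the Preliminary Results}

\begin{proof}[Proof of Theorem~\ref{thm:classical}]
Fix a run, with outcome $\nu$. By substitutability, every woman who holds $m$ belongs to the current set $C_m(A_m)$. At the end no proposal is due, so $\nu(m)=C_m(A_m)$. By consistency, $\nu$ is $M$-rational and no pair $(m,w)$ with $w\in A_m$ blocks it. If $w\notin A_m$, then $w$ blacklists $m$ or holds $q_w$ men whom she prefers to him. Hence $\nu$ is stable.

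Let $\lambda$ be stable, and suppose that some step is the first in which a pair $(m,w)\in\lambda$ is rejected. As $m\notin B_w$, she then holds $q_w$ men whom she prefers to $m$. One of them, $m'$, is not in $\lambda(w)$. At the start of the step, $\lambda(m')\cup\{w\}\subseteq A_{m'}$ and $w\in C_{m'}(A_{m'})$. By substitutability, $(m',w)$ blocks $\lambda$, a contradiction. Thus $\lambda(m)\subseteq A_m$ throughout, and consistency gives
\begin{equation}\label{eq:opt}
C_m\bigl(\nu(m)\cup\lambda(m)\bigr)=\nu(m)\qquad\text{for all }m.
\end{equation}
If $\lambda$ is the outcome of another run, then \eqref{eq:opt} also holds with $\nu$ and $\lambda$ exchanged, so $\lambda=\nu$.

Finally, suppose that every $w$ ranks $\nu(w)$ on top, and let $\lambda$ be stable. If $(m,w)\in\nu\setminus\lambda$, then $w\in C_m(\lambda(m)\cup\{w\})$ by \eqref{eq:opt} and substitutability. Fewer than $q_w$ men precede $m$ on her list, so this pair blocks $\lambda$. Hence $\nu\subseteq\lambda$, and \eqref{eq:opt} gives $\nu(m)=C_m(\lambda(m))=\lambda(m)$.
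\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:induced}]
Let the list of $w$ begin with the men she holds at the end. Continue with those she rejected but did not refuse, from the latest rejection to the earliest, and finish with those who never proposed to her. Break ties arbitrarily. Writing all lists takes $O(|W|\cdot|M|)$ time.

A man who is held at the end of a step is never refused by that woman, so he is on her list. If $w$ ends a step with $q_w$ men, then they precede everyone she rejects in that step. If she ends it with fewer, then everyone she rejects in it is blacklisted. Her choices are therefore those of the algorithm, and uniqueness follows from Theorem~\ref{thm:classical}. Conversely, in the algorithm a woman who ends a step below her quota rejects only blacklisted men.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Consider a moment between steps at which no woman has yet rejected her partner. An index $i$ is \emph{settled} if $w_i$ holds $m_i$. On the unsettled indices, draw an arc $i\to j$ whenever $w_j$ holds $m_i$. All in-degrees and out-degrees are at most $1$, so this digraph is a disjoint union of cycles and paths. We call the paths, including those with a single index, \emph{chains}. Initially there are $n$ single-index chains.

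A woman $w_h$ holds nobody exactly when $h$ is first in a chain. A man $m_t$ is free exactly when $t$ is last in a chain, because $w_t$ is on his list and has not rejected him.

\begin{defn}[Chain Rule]
In a sequential play, answer a proposal of $m_t$ to $w_j$ by the first case that applies.
\begin{enumerate}[label=(\alph*)]
\item If $j=t$, she holds $m_t$ and rejects the man she held, if any. This is a \emph{settlement}.
\item If she holds a man, she keeps him and rejects $m_t$.
\item If $j$ is the first index of the chain of $t$, she refuses $m_t$.
\item Otherwise, she holds $m_t$. This is a \emph{join}.
\end{enumerate}
\end{defn}

\begin{lemma}\label{lem:chain}
If $\mu$ is $M$-rational, then under every sequential schedule the chain rule yields $\mu$. This remains true if some proposals in case~(d) are refused instead.
\end{lemma}

\begin{proof}
No woman rejects her partner. A settlement deletes the last index of a chain, and a join concatenates two distinct chains. No other answer changes the digraph, so it never has a cycle. The play is finite, as no proposal is repeated. At its end nobody is free, so there is no chain and every index is settled.
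\end{proof}

The rule takes constant time per proposal after $O(n)$ initialization. It suffices to store whom each woman holds, and to keep at each end of a chain a pointer to its other end. After a settlement, the new last index, if there is one, is that of the man just rejected.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The women follow the chain rule, and schedule the play in \emph{phases}. A phase begins by choosing the least unsettled index $r$, its \emph{root}. Until $r$ is settled, the women select the last man of the chain containing $r$.

Suppose that all chains have a single index when the phase begins, as is true of the first phase. Each join in the phase appends a single index to the chain of $r$, and each settlement deletes its last index. So $r$ stays first in its chain, and all other chains keep a single index. Let $V_r$ be the set of indices, including $r$, that belong to this chain at some time in the phase. The index $r$ is the last of them to be settled. Hence the next phase also begins with single-index chains, and the sets $V_r$ partition $\{1,\ldots,n\}$.

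Part~1 follows from Lemmas~\ref{lem:chain} and~\ref{lem:induced}. Refusals occur only in case~(c). Thus only the women $w_r$, for roots $r$, blacklist anyone, and
\[
B_{w_r}\subseteq\{m_t: t\in V_r\setminus\{r\}\}.
\]
The blacklists are therefore disjoint. Each nonempty one has $|V_r|\ge2$, so $n_b\le\lfloor n/2\rfloor$. Summing $|V_r|-1$ over the nonempty ones gives at most $n-n_b$. The time bounds follow because there are between $n$ and $n^2$ proposals.
\end{proof}

\subsection{Proofs of the Remaining Theorems from Section~\ref{sec:online}}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
We begin with sequential schedules. Call a proposal \emph{critical} if it is the first to fall under case~(d) after $n-2$ joins have taken place. The women follow the chain rule with one exception: they refuse the critical proposal if the proposer's chain has a single index. By Lemma~\ref{lem:chain}, the outcome is $\mu$.

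The \emph{end pair} of a chain with at least two indices is the ordered pair of its first and last index. A refusal of $m_t$ by $w_h$ in case~(c) requires $(h,t)$ to be an end pair, and no proposal is repeated. So there are at most as many such refusals as there are distinct end pairs during the play. Initially there are no end pairs. Each join or settlement creates at most one new end pair, and nothing else creates any. The last two of the $n$ settlements create none, as they leave at most one unsettled index.

If there is no critical proposal, then there are at most $n-2$ joins, and so at most $(n-2)+(n-2)$ refusals. Otherwise, let $m_x$ make the critical proposal to $w_h$. Every join reduces the number of chains and nothing increases it. There are thus exactly two chains at this moment: a chain $X$ that ends with $x$, and a chain $H$ that begins with $h$.

Suppose that $|X|\ge2$. The chains are joined, and no further join is possible. The later settlement of $h$ restores the chain $X$, whose end pair is not new. This settlement is not one of the last two. There are therefore at most $(n-1)+(n-3)=2n-4$ refusals.

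Suppose now that $|X|=1$, so that $m_x$ is refused. It suffices to bound the refusals in case~(c) by $2n-5$. Let $k=|H|$. So far there have been $n-2$ joins and $n-1-k$ settlements, and hence at most $2n-3-k$ end pairs. As $m_x$ cannot propose to $w_h$ again, the only join still possible appends $x$ to the chain of $h$. Every later refusal is therefore made by $w_h$, of a man $m_v$ with $v\in H\setminus\{h\}$.
\begin{itemize}
\item If $k\ge2$, then one of these $k-1$ pairs $(h,v)$ is the current end pair of $H$, and has been counted. The total is at most $(2n-3-k)+(k-2)=2n-5$.
\item If $k=1$, then there is no later refusal. Both chains have a single index, so the most recent join or settlement, which exists since $n\ge3$, created no end pair. The total is at most $(2n-4)-1=2n-5$.
\end{itemize}

For a general schedule, the women process the proposals of each step one at a time, in an imaginary sequential play. This is possible because each proposer stays free, with the same due proposal, until his turn. Each woman ends the real step holding the man she then holds in the imaginary play, if any. A woman who held a man still holds one, so these answers are allowed. A woman who ends the step with nobody has refused all her proposers in the imaginary play as well. Thus the real play has the same outcome and no more refusals. Lemma~\ref{lem:induced} completes the proof.
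\end{proof}

To prove Theorem~\ref{thm:tight}, we choose the men's proposals in response to the women's answers. Any such history in which only unheld men propose, and no proposal is repeated, arises from fixed complete lists. Indeed, let each list begin with that man's proposals, in order. As the strategy is deterministic, the same history then occurs under the same schedule.

\begin{lemma}\label{lem:forced}
Fix a strategy as in either part of Theorem~\ref{thm:tight}, and a history with a schedule of the corresponding kind. No woman rejects her partner, and the digraph never has a cycle. Consequently, if the last man of a chain with at least two indices proposes to its first woman, and no other proposal of that step goes to a woman of the chain, then he is refused.
\end{lemma}

\begin{proof}
The history extends to a play, which must end with $\mu$. So no woman rejects her partner. Suppose that a cycle forms. Extend the lists so that every man who has not yet proposed to his partner has her as his next choice. No partner is rejected in the resulting play either, so every further proposal goes from a man to his partner. A woman on the cycle can release the man she holds only when she receives a new proposal. That proposal must come from her partner, who must have been released earlier by another woman on the cycle. So none of these women can be the first to release a man, and the outcome is not $\mu$, a contradiction. In the last statement, holding the proposer would create a cycle.
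\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
We maintain a \emph{pool} of single-index chains whose women have received no proposals. We \emph{open a line} by removing one index from the pool. A line is a chain that is then developed in \emph{rounds}. Before a round it has the form $(h)$ or $(h,t)$. The round has four stages.
\begin{enumerate}
\item The men of the pool propose to $w_h$. If she refuses them all, then the line \emph{fails} and the round ends. Otherwise she holds one of them, $m_x$. Then $x$ leaves the pool and becomes the first index of the line.
\item If $t$ exists, then $m_t$ proposes to $w_x$.
\item If $t$ exists, then $m_t$ proposes to $w_t$, who releases $m_h$.
\item $m_h$ proposes to $w_x$.
\end{enumerate}
In both constructions below, no other proposal goes to a woman of the line during stages 2--4. By Lemma~\ref{lem:forced}, the proposals of stages~2 and~4 are refused, and the round leaves the chain $(x,h)$. The \emph{size} of a line is the number of indices that ever belong to it. Stages~2 and~4 of a line of size $k\ge2$ yield $1+2(k-2)=2k-3$ refusals. The lower bound $2k-3$ holds trivially for $k=1$.

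To \emph{dismiss} a line, or the pool, is to let each of its men propose to his partner when he is free. No proposal described so far is repeated. Indeed, each woman is the target of stage~1 in at most one round. She is the target of stages~2 and~4 only in the round in which she leaves the pool, and the men who propose to her then are no longer in the pool. Finally, a man who proposes to his partner is held for good.

\medskip\noindent\emph{Part 1.}
Start with all indices in the pool. In stage~1, the men propose one at a time until one is held. Open a line, play rounds until it fails or the pool is empty, and dismiss it. Repeat while the pool is nonempty.

Let $f(r)$ be the least number of refusals that this procedure can yield from a pool of size $r$, over all answers consistent with Lemma~\ref{lem:forced}. We have $f(1)\ge0$. Also $f(2)\ge1$, since the first round has a refusal in stage~1 or in stage~4. We show by induction that $f(r)\ge2r-4$. If the first line absorbs the whole pool, then there are at least $2r-3$ refusals. Otherwise it fails at some size $k$, and the $s=r-k\ge1$ men of the pool are all refused. Now $s+f(s)\ge2s-1$. For $s\le2$ this follows from the bounds just given, and for $s\ge3$ from $f(s)\ge2s-4$. The number of refusals is thus at least
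\[
(2k-3)+s+f(s)\ \ge\ 2k-3+2s-1\ =\ 2r-4 .
\]

\medskip\noindent\emph{Part 2.}
We may assume that $n\ge14$. Call the steps \emph{nights}. Every free man must now propose on every night, so we interleave four lines at a time. Set aside four \emph{spare} indices and put the others in the pool. The spare men propose to their partners on the first night, and are held from then on. Another man \emph{waits} by proposing to a spare woman whom he has not yet approached, and who must reject him.

There are four \emph{tracks}, and night $\tau$ belongs to track $\tau\bmod4$. If the pool has at least four members at the start of night $\tau$, then a round begins on that track. It is played on the current line of the track, or on a newly opened line if the track has none or its line has failed. Its stages take place on nights $\tau,\ldots,\tau+3$. In stage~1 all men of the pool propose together. The last man of the line waits on every night of the round on which no proposal is prescribed for him. A line that fails is dismissed. From the first night that starts with at most three indices in the pool, no round begins, the pool is dismissed, and each line is dismissed once its last round is over.

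This prescribes exactly one proposal for each free man on each night. On the nights of stages 2--4 of a line, the pool is visiting another track or has been dismissed, and the men of other lines propose only within those lines or to spare women. The refusals counted above are therefore forced. The man whose index opens a line waits at most three times in its first round and once in its second. Any other man waits at most once, in stage~1 of the round in which his index is $t$. So four spare women suffice.

Let there be $L$ lines in all. Their sizes add up to at least $n-7$. All but at most four of them fail, and each failure consists of at least three refusals in stage~1. The number of refusals is thus at least
\[
2(n-7)-3L+3(L-4)=2n-26.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partial}]
The strategy is built from a recursive procedure $\Send(m)$, and works in phases, each with at most one \emph{root} woman. The procedure selects $m$ repeatedly until his partner holds him or his list is exhausted. His proposal to $w$ is answered by the first case that applies.
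\begin{enumerate}[label=(\roman*)]
\item If $w$ is his partner, she holds him. If this exceeds her quota, she rejects the guest on whose behalf $\Send(m)$ was called (see~(iv)).
\item If $w\notin F$ or $w$ is the current root, she rejects him.
\item If $w$ holds $q_w$ men, she rejects him.
\item Otherwise she holds him as a \emph{guest}. For as long as she holds him, choose a partner $m'$ of $w$ who has not yet been sent, and execute $\Send(m')$ \emph{on behalf of} $m$. Then resume $\Send(m)$.
\end{enumerate}
Phase~$0$ has no root, and sends in turn all men with no partner in $F$. Afterwards, while some woman of $F$ has an unsent partner, one such woman becomes the root of a new phase, which sends her unsent partners in turn.

We first check that this is well defined. No woman rejects a partner. Since $\mu$ is $M$-rational, a completed call leaves its man with his partner, or rejected by everyone on his list if he has no partner. A man is a guest only while his own call is suspended in~(iv). Hence there are no guests between phases, the root has none during her phase, and women outside $F$ never have any. The root and the women outside $F$ therefore cannot exceed their quotas in~(i). A partner of any other woman is sent on behalf of one of her guests. That guest is still there when the partner arrives, since a guest is rejected only at the end of a call made on his own behalf. So (i) is well defined.

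Suppose that (iv) needs an unsent partner of $w$ for a guest $m$. Each partner sent so far is either held by $w$, or has an unfinished call on behalf of a guest of $w$ other than $m$. There is at most one such call per guest. Hence fewer partners have been sent than the number of men she holds, which is at most $q_w=|\mu(w)|$. So (iv) is well defined.

Every man is thus sent exactly once, and the play ends with $\mu$. Part~1 follows from Lemma~\ref{lem:induced}. The rejections in~(i) and~(iii) are not refusals. Those in~(ii) are refusals, because the woman holds only partners, and either she is outside $F$ or the partner currently sent by her phase has not yet arrived. The men who propose to $w$ during the play are exactly $\mu(w)\cup S(w)$, and Part~2 follows.

Each man makes all of his proposals within one phase, and the only woman of $F$ who can refuse him is the root of that phase. Phase~$0$ has no root, so Part~3 holds. If $w\in F$ is coveted by a man with no partner in $F$, then she rejects him in phase~$0$ without refusing him. At the end of that phase she therefore holds $q_w$ men, and these are her partners. So of the $N$ men with partners in $F$, at least $n_h$ are sent in phase~$0$, and they are on no blacklist of $F$. There are at least $n_b$ later phases. Each sends a partner of its root, who is also on no blacklist of $F$. The combined size is thus at most $N-n_h-n_b$. It is also at least $n_b$, which gives Part~4.

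With a list of unsent partners for each woman, every proposal and every call takes constant time. This gives the time bound.
\end{proof}

\subsection{Proofs of the Results from Section~\ref{sec:known}}

We use the following observation, both parts of which follow directly from substitutability. Suppose that $\mu(m)\subseteq A_m$ at some moment of a run. Then:
\begin{enumerate}[label=(O\arabic*),leftmargin=*]
\item Every $w\in C_m(A_m)$ is a partner of $m$ or is coveted by him.
\item If $m$ covets $w$, and $d(m,w)$ is a woman in $C_m(A_m)$, then $w$ has already rejected $m$.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
\emph{Part 1.}
Every vertex is reachable from $R\cup\{*\}$, so there is a spanning forest directed away from these vertices. Each $w\notin R$ belongs to $F$, and her incoming forest arc is $d(m_w,w)\to w$ for some $m_w\in S(w)$. Let her list consist of her partners, then $m_w$, and then all other men. For $w\in R$, let the list consist of her partners, followed by all other men outside $S(w)$.

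Let $\nu$ be the outcome of the algorithm, and let $A_m$ denote the final sets, so that $\nu(m)=C_m(A_m)$. No woman rejects a partner, so $\mu(m)\subseteq A_m$. Size monotonicity gives $|\nu(m)|\ge|\mu(m)|$. For $w\in R$, (O1) gives $\nu(w)\subseteq\mu(w)$. For $w\notin R$, we have $|\nu(w)|\le q_w=|\mu(w)|$. Counting the pairs of $\nu$ from both sides shows that $|\nu(p)|=|\mu(p)|$ for every participant $p$. In particular, $\nu(w)=\mu(w)$ for all $w\in R$.

We extend this equality along the forest. Let $w\notin R$, $m=m_w$ and $p=d(m,w)$. We claim that $w$ rejects $m$. If $p=*$, then $w\in A_m$ would give
\[
|\nu(m)|\ \ge\ |C_m(\mu(m)\cup\{w\})|\ =\ |\mu(m)|+1,
\]
which is false. If $p\in W$, then $\nu(p)=\mu(p)$ by induction. So $p\in\nu(m)=C_m(A_m)$, and (O2) proves the claim. Since $w$ does not blacklist $m$, she ends with $q_w$ men whom she prefers to him. These can only be her partners. Hence $\nu=\mu$, and by Theorem~\ref{thm:classical} it is the only stable matching.

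\medskip\noindent\emph{Part 2.}
As $\mu$ is stable, $S(w)\subseteq B_w$ for every $w\notin F$. It remains to find, in each source component $K$, a woman $r$ with $S(r)\subseteq B_r$. Consider a sequential run. Its outcome is $\mu$, so $\mu(m)\subseteq A_m$ at all times. Among the proposals that women of $K$ receive from their partners, let the last be that of $m_0$ to $r$.

Let $m\in S(r)$. No arc enters $K$, so $p=d(m,r)$ is a woman of $K$. She is a partner of $m$, and $p\ne r$. Thus $m$ proposes to $p$ before $m_0$ proposes to $r$. By (O2), $r$ has rejected $m$ by then.

Just before the proposal of $m_0$, the woman $r$ has therefore rejected all of $S(r)$. By (O1) she holds only partners, and $m_0$ is not among them. So she is below her quota, and has been since the run began. All the men she has rejected are thus on her blacklist.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:known}]
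If $\mu$ is the only stable matching, then it is the outcome of the algorithm. The formula thus follows from the two parts of Theorem~\ref{thm:known}, by choosing in each source component $K$ a woman $r$ who minimizes $|S(r)|$.

Each $m\in S(r)$ has a partner $d(m,r)$ in $K\setminus\{r\}$. Hence $|S(r)|\le\sum_{w\in K\setminus\{r\}}q_w$, and $S(r)\ne\emptyset$ implies $|K|\ge2$. The source components are disjoint subsets of $F$, which gives all three bounds. The digraph has at most $|W|\cdot|M|$ arcs. Its strongly connected components \citep{T72} and the forest are found in time linear in its size, and the lists are written in $O(|W|\cdot|M|)$ time.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lad}]
Let $\mu$ give each man two women, and fix an order on $W$. If $A\subseteq\mu(m)$, let $C_m(A)=A$. Otherwise, let $C_m(A)$ consist of the first woman of $A\setminus\mu(m)$. This woman remains the choice from every subset of $A$ that contains her, so $C_m$ is substitutable and consistent. Clearly $\mu$ is $M$-rational.

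Consider a sequential run with outcome $\mu$. Number the men $m_1,\ldots,m_k$ in the order of their first proposals to a partner, and consider the moment just before $m_i$ makes his. A man proposes to a partner only after all women who are not his partners have rejected him. So each of the $2(k-i)$ partners of $m_{i+1},\ldots,m_k$ has rejected all of $m_1,\ldots,m_i$. Each later man $m$ is held by at most one woman, since he has not proposed to a partner and $C_m(A_m)$ contains at most one woman outside $\mu(m)$. Hence at least $k-i$ of these $2(k-i)$ women hold nobody, and have never held anybody. They must all blacklist $m_i$. Summing over $i$ gives $\binom k2$.
\end{proof}

\end{document}
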